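# One distribution for all concave costs: sharp bounds under cardinality and matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq\{0,1\}^n$ be closed under taking subsets, with largest set of size $k$, and let $a$ be a nonnegative vector. The convex envelope of a concave cost $f(a'x)$ over $X$ is the least expected cost of a random member of $X$ with mean $x$. For a cardinality constraint and identical weights, Yu and Ahmed construct an optimal distribution that does not involve $f$. We ask, for arbitrary weights, within what factor one distribution can be optimal for all nondecreasing concave $f$ with $f(0)=0$. This factor is also the loss from convexifying a sum of such costs, with a common vector $a$, one term at a time. We determine its supremum for three classes of constraints. Over cardinality constraints of all sizes it is $e/(e-1)$. Over matroids of rank $k\ge12$ it is $\max_{1\le m\le k}2km/(2k+m(m-1))=\sqrt{k/2}+O(1)$, and two nested cardinality constraints already force $\sqrt k/2$. Over all $X$ with a given $k\ge3$ it is $k$.

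## 1 Introduction

When several concave charges are levied on the same load, a concave cost combinatorial optimization problem takes the form

$$\min\Big\{c'x+\sum_{\ell=1}^L f_\ell(a'x):\ x\in X\subseteq\{0,1\}^n\Big\}.$$

We identify sets with their incidence vectors and assume that $X$ is closed under taking subsets. Its *rank* $k\ge1$ is the size of its largest set. The vector $a$ is nonnegative, and the costs belong to the class $\mathcal F$ of nondecreasing concave functions on $[0,\infty)$ that vanish at $0$.

For $x\in\operatorname{conv}(X)$, let $\mathcal D(x)$ be the set of distributions of a random $S\in X$ with mean $x$. The convex hull of $\{(w,x):w\ge f(a'x),\ x\in X\}$ is the epigraph of

$$\hat f(x)=\min_{D\in\mathcal D(x)}\mathbb E_D\,f(a(S)),\qquad a(S)=\sum_{i\in S}a_i. \tag{1}$$

Yu and Ahmed [12] describe this hull when $X$ is given by a cardinality constraint and the weights $a_i$ are identical. Their proof builds an optimal distribution for (1), and $f$ plays no role in the construction. We ask how much of this independence survives. Let $\gamma(X,a,x)$ be the least $\gamma\ge1$ for which some $D\in\mathcal D(x)$ satisfies

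$$\mathbb E_D\,f(a(S))\le\gamma\,\hat f(x)\qquad\forall f\in\mathcal F, \tag{2}$$

and let $\gamma(X)$ be its supremum over $a$ and $x$. This number has two interpretations.

**Rounding for an unknown cost:** A planner must realize the frequencies $x$ by a lottery over feasible sets before the cost function is announced. Then $\gamma(X,a,x)$ is the best guarantee against a planner who knows the cost.

**Termwise convexification:** The approach of [12] gives each term its own epigraph variable and strengthens each epigraph using the constraints. At best it yields the bound $\sum_\ell\hat f_\ell(x)$. We show that $\gamma(X,a,x)$ is the largest ratio of the envelope of $\sum_\ell f_\ell$ to this bound. A common vector $a$ is essential here. Take $n=k^2$, the constraint $|S|\le k$, the point $x_i=1/k$, and one term $\min\{|S\cap A|,1\}$ for every $k$-set $A$. Each term has envelope $1/k$, while their average is at least $1-1/e$ on every $k$-set $S$.

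Unequal weights create a conflict already for $n=3$ and $k=2$. Let $x=(\frac14,\frac14,\frac12)$ and $a=(1,1,\varepsilon)$ with $\varepsilon$ small. The cost $\min\{a(S),1\}$ favors choosing items 1 and 2 together. The cost $\min\{a(S),\varepsilon\}$ favors pairing each of them with item 3.

Our contributions are as follows. First, we prove $\gamma(X)\le e/(e-1)$ for any number of cardinality constraints on disjoint sets, and show that the constant is best possible for a single constraint as $k\to\infty$. Second, we show that the supremum of $\gamma(X)$ over matroids of rank $k\ge12$ is exactly

$$\kappa_k=\max_{m\in\{1,\dots,k\}}\frac{2km}{2k+m(m-1)}=\sqrt{k/2}+O(1).$$

Nested cardinality constraints attain this value. Two of them, with two cost terms, already give a factor of $\sqrt k/2$. Finally, we show that the supremum over all $X$ of rank $k\ge3$ is $k$. We do not determine the exact value for a single cardinality constraint with fixed $k$, or for matroids of rank below 12. In those cases we give upper and lower bounds.

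We end the section with related work. The results of Edmonds [3] and Lovász [7] give $\gamma(\{0,1\}^n)=1$. Yu and Küçükyavuz [13] study the hull of one term under a cardinality constraint with two distinct weights, and Qian et al. [9] describe it under generalized upper bounds. Tawarmalani [11] uses common optimal distributions to prove exactness of simultaneous convexification, and Luedtke et al. [8] bound termwise gaps for multilinear functions. To our knowledge, the factor in (2) has not been studied for constrained sets.

Several of our tools come from elsewhere. Simultaneous approximation for all concave costs, through the functions $\min\{\cdot,\theta\}$, appears in network design [4, 5]. Lemma 2.1.3 uses randomized doubling as in [2], and the random window in the Appendix is in the spirit of the random thresholds of [6]. The recursion in Lemma 2.3.1 and the instance in Section 3.1 are adapted from the analysis of online preemptive scheduling by Chen, van Vliet and Woeginger [1].

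## 2 Upper Bounds on $\gamma(X)$

Throughout, $N=\{1,\dots,n\}$, $C=\operatorname{conv}(X)$, $h_\theta(s)=\min\{s,\theta\}$, and $e$ is Euler's number. We write $y(A)=\sum_{i\in A}y_i$ and abbreviate $\mathbb E_D f(a(S))$ to $\mathbb E_Df$. Inequalities, maxima ($\vee$) and minima ($\wedge$) of vectors are componentwise.

### 2.1 Reduction to nested splits

**Lemma 2.1.1.** *For $x\in C$ and $\gamma\ge1$ the following are equivalent.*

*(a) Some $D\in\mathcal D(x)$ satisfies (2).*

*(b) $\hat g(x)\le\gamma\sum_\ell\hat f_\ell(x)$ for every finite sum $g=\sum_\ell f_\ell$ of members of $\mathcal F$.*

*(c) The inequality in (b) holds whenever $f_\ell=\mu_\ell h_{\theta_\ell}$ with $\mu_\ell,\theta_\ell>0$ and $\sum_\ell\mu_\ell=1$.*

*Proof.* Summing (2) shows that (a) implies (b), and (c) is a special case of (b).

Assume (c), and let $\theta_1,\dots,\theta_L$ be the positive values of $a(S)$ on $X$. The minimax theorem, applied to $\sum_\ell\mu_\ell(\mathbb E_Dh_{\theta_\ell}-\gamma\hat h_{\theta_\ell}(x))$, gives one $D\in\mathcal D(x)$ with $\mathbb E_Dh_{\theta_\ell}\le\gamma\hat h_{\theta_\ell}(x)$ for all $\ell$. By linear interpolation, each $f\in\mathcal F$ agrees at $0,\theta_1,\dots,\theta_L$ with some $\sum_\ell\mu_\ell h_{\theta_\ell}$, $\mu\ge0$. Hence $\mathbb E_Df\le\gamma\sum_\ell\mu_\ell\hat h_{\theta_\ell}(x)\le\gamma\hat f(x)$. □

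It helps to treat probability as time. A *schedule* for $x$ consists of times $0=d_0\le d_1\le\dots\le d_{L+1}=1$ and vectors $y^\ell\in(d_\ell-d_{\ell-1})C$ with $\sum_\ell y^\ell=x$. It defines a distribution $D\in\mathcal D(x)$: pick period $\ell$ with probability $d_\ell-d_{\ell-1}$, then pick a random member of $X$ with mean $y^\ell/(d_\ell-d_{\ell-1})$. Bounding $h_\theta(a(S))$ by $\theta$ in the first $\ell$ periods and by $a(S)$ afterwards gives

$$\mathbb E_Dh_\theta\le\theta d_\ell+a'(x-y^1-\dots-y^\ell). \tag{3}$$

A *split* of $x$ is a pair $(t,z)$ with $t\in[0,1]$, $z\in tC$ and $x-z\in(1-t)C$.

**Lemma 2.1.2.** *$\hat h_\theta(x)=\min\{\theta t+a'(x-z):(t,z)\text{ is a split of }x\}$.*

*Proof.* A split is a schedule with two periods, so (3) gives "$\le$". Conversely, given $D\in\mathcal D(x)$, let $t=\Pr(a(S)>\theta)$ and $z_i=\Pr(i\in S,\ a(S)>\theta)$. This is a split, and its value is $\mathbb E_Dh_\theta$. □

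Let $Z(t)$ be the convex set of vectors $z\ge0$ such that $z\le\bar z$ for some split $(t,\bar z)$. If $(t,\bar z)$ is a split and $t<t'\le1$, then so is $(t',\bar z+\frac{t'-t}{1-t}(x-\bar z))$. Thus $Z(t)$ grows with $t$.

We merge the optimal splits for different values of $\theta$ in two steps: we make them monotone, and then fit them into one schedule. Take splits $(t_\ell,z^\ell)$ with $t_1\le\dots\le t_L$, and numbers $\mu_\ell>0$ that sum to one. A *nesting with loss $\lambda$* is a sequence $\tilde z^1\le\dots\le\tilde z^L$ with $\tilde z^\ell\in Z(t_\ell)$ and

$$\sum_\ell\mu_\ell(x-\tilde z^\ell)\le\lambda\sum_\ell\mu_\ell(x-z^\ell).$$

To construct one, put $v_0=0$ and $v_\ell=\mu_1+\dots+\mu_\ell$. Set $t(v)=t_\ell$ and $z(v)=z^\ell$ for $v\in(v_{\ell-1},v_\ell]$. It suffices to find a random nondecreasing function $\tilde z(v)\in Z(t(v))$ on $(0,1]$ with

$$\mathbb E\int_0^1(x-\tilde z(v))\,dv\le\lambda\int_0^1(x-z(v))\,dv, \tag{4}$$

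because $\tilde z^\ell=\mathbb E\,\tilde z(v_\ell)$ is then a nesting with loss $\lambda$.

**Lemma 2.1.3.** *A nesting with loss $e$ always exists.*

*Proof.* Set $z(v)=x$ for $v>1$. Let $U$ be uniform on $[0,1]$, and let $\alpha_j=e^{j+U}$ for $j\in\mathbb Z$. For $v\in(0,1]$ with $\alpha_j\le v<\alpha_{j+1}$, define $\tilde z(v)=\bigwedge_{i\ge j}z(\alpha_i)$. This function is nondecreasing. It lies in $Z(t(v))$ because $\tilde z(v)\le z(\alpha_j)$.

We have $x-\tilde z(v)\le\sum_{i:\,e\alpha_i>v}(x-z(\alpha_i))$. Therefore

$$\mathbb E\int_0^1(x-\tilde z(v))\,dv\le e\,\mathbb E\sum_i\alpha_i(x-z(\alpha_i))=e\int_0^\infty(x-z(v))\,dv,$$

which is (4). □

We say that $X$ has *delay* $\rho\ge1$ if the following holds for every $x\in C$. Whenever $0\le t_1\le\dots\le t_L\le1$ and $z^1\le\dots\le z^L$ with $z^\ell\in Z(t_\ell)$, there is a schedule with

$$d_\ell=\min\{1,\rho t_\ell\},\qquad y^1+\dots+y^\ell\ge z^\ell\qquad(\ell=1,\dots,L).$$

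**Proposition 2.1.4.** *Suppose $X$ has delay $\rho$. Suppose also that, for all $a,x,\mu$ and $\theta_1,\dots,\theta_L$, some choice of optimal splits in Lemma 2.1.2, ordered by $t_\ell$, has a nesting with loss $\lambda$. Then $\gamma(X)\le\max\{\rho,\lambda\}$.*

*Proof.* Apply the delay property to the nesting, and let $D$ be the resulting distribution. By (3),

$$\sum_\ell\mu_\ell\,\mathbb E_Dh_{\theta_\ell}\le\sum_\ell\mu_\ell\big(\rho\,\theta_\ell t_\ell+a'(x-\tilde z^\ell)\big)\le\max\{\rho,\lambda\}\sum_\ell\mu_\ell\hat h_{\theta_\ell}(x).$$

This is condition (c) of Lemma 2.1.1. □

### 2.2 Matroid case

Let $X$ be the family of independent sets of a matroid with rank function $r$, so that $C=\{y\ge0:y(A)\le r(A)\ \forall A\}$. We use the polymatroid sum theorem [10, Chapter 44]. For a nondecreasing submodular function $g$ with $g(\emptyset)=0$, let $P(g)=\{\xi\ge0:\xi(F)\le g(F)\ \forall F\}$. The theorem states that $P(g_1+g_2)=P(g_1)+P(g_2)$.

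Call $(u,T)$ *admissible* for $x\in C$ if $0\le u\le x$, $T\in[0,1]^n$, and

$$u(G)+x(J)\le t\,r(G\cup J)+(1-t)\,r(J) \tag{5}$$

for all $t\in[0,1]$ and all disjoint $G,J\subseteq N$ with $G\subseteq\{i:T_i\le t\}$. Write $R(\tau)=r(\{i:T_i>\tau\})$.

**Lemma 2.2.1.** *The matroid has delay $\rho$ if, for every $x\in C$, every admissible pair satisfies*

$$u(N)\le\rho\int_0^{1/\rho}R(\tau)\,d\tau. \tag{6}$$

*Proof.* Take $t_\ell,z^\ell,d_\ell$ as in the definition of delay, and add $(t_0,z^0)=(0,0)$ and $(t_{L+1},z^{L+1})=(1,x)$. On the ground set $N\times\{1,\dots,L+1\}$ define

$$\xi(i,j)=z_i^j-z_i^{j-1},\qquad g_\ell(F)=(d_\ell-d_{\ell-1})\,r(\{i:(i,j)\in F\text{ for some }j\ge\ell\}).$$

Suppose $\xi=\sum_\ell\xi^\ell$ with $\xi^\ell\in P(g_\ell)$. Then $\xi^\ell(i,j)=0$ for $j<\ell$, so $y_i^\ell=\sum_j\xi^\ell(i,j)$ is the required schedule. By the sum theorem it remains to check $\xi(F)\le\sum_\ell g_\ell(F)$ for every $F$.

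Let $j_i$ be the largest $j$ with $(i,j)\in F$, or $0$ if there is none. Put $u_i=z_i^{j_i}$ and $T_i=t_{j_i}$. Then $\xi(F)\le u(N)$, and

$$\sum_\ell g_\ell(F)=\int_0^1r(\{i:\rho T_i>\tau\})\,d\tau=\rho\int_0^{1/\rho}R(\tau)\,d\tau.$$

So we only need $(u,T)$ to be admissible. Let $G\subseteq\{i:T_i\le t\}$. On $G$ the vector $u$ is at most $z^\ell$, where $\ell$ is the last index with $t_\ell\le t$. Hence it is at most $\bar z$ there, for some split $(t,\bar z)$. It follows that $u(G)+x(J)\le\bar z(G\cup J)+(x-\bar z)(J)$, which gives (5). □

**Lemma 2.2.2.** *A matroid of rank $k$ has delay $\kappa_k$.*

*Proof.* We verify (6) for $\rho=\kappa_k$. The function $R$ is a nonincreasing, right-continuous step function with integer values. Let $r_0$ be its value just to the left of $1/\rho$, and let $t^*<1/\rho$ be the least $\tau\ge0$ with $R(\tau)=r_0$. With $\Delta=u(N)-r_0$, inequality (6) reads

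$$\Delta\le\rho\int_0^{t^*}(R(\tau)-r_0)\,d\tau.$$

Fix $\tau\in[0,t^*]$. Inequality (5) with $t=\tau$ and $J=\emptyset$ gives $u(\{i:T_i\le\tau\})\le k\tau$. With $t=t^*$, $G=\{i:\tau<T_i\le t^*\}$ and $J=\{i:T_i>t^*\}$, it gives

$$u(\{i:T_i>\tau\})\le t^*R(\tau)+(1-t^*)r_0.$$

Adding the two bounds,

$$\Delta\le k\tau+t^*(R(\tau)-r_0). \tag{7}$$

We may assume $\Delta>0$. Taking $\tau=0$ then shows that $t^*>0$ and that $\eta=\Delta/t^*$ is at most $k$.

On $[0,t^*)$ we have $R-r_0\ge1$. For each integer $j\ge1$, inequality (7) and integrality give $R(\tau)-r_0\ge j+1$ whenever $0\le\tau<t^*(\eta-j)/k$. Hence

$$\int_0^{t^*}(R(\tau)-r_0)\,d\tau\ge t^*\Big(1+\frac1k\sum_{j\ge1}(\eta-j)^+\Big).$$

It remains to show that $\eta\le\kappa_k\big(1+\frac1k\sum_{j\ge1}(\eta-j)^+\big)$ on $[0,k]$. Both sides are linear between consecutive integers. At an integer $\eta=m$ the inequality is $m\le\kappa_k(1+\frac{m(m-1)}{2k})$, which holds by the definition of $\kappa_k$. □

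Combining Lemmas 2.1.3 and 2.2.2 with Proposition 2.1.4 gives the following.

**Theorem 2.2.3.** *If $X$ is the family of independent sets of a matroid of rank $k$, then $\gamma(X)\le\max\{e,\kappa_k\}$.*

### 2.3 Cardinality case

For $X=\{S:|S|\le k\}$ both steps improve.

**Lemma 2.3.1.** *A cardinality constraint has delay $e/(e-1)$.*

*Proof.* We verify (6) for $\rho=e/(e-1)$. Let $J=\{i:T_i\ge1/\rho\}$. If $|J|\ge k$, the right side of (6) is $k\ge u(N)$.

Otherwise put $q=k-|J|$. Number the items outside $J$ so that $T_1\ge T_2\ge\cdots$, padding with zeros if there are fewer than $q$. Let $\sigma_j=T_1+\dots+T_j$ and $\Delta=u(N)-|J|$. Then (6) reads $\Delta\le\rho\sigma_q$, and we may assume $\Delta>0$.

Inequality (5) for a single item gives $u_i\le T_i$. For $j\le q$, apply (5) to $J$ with $t=T_j$ and $G=\{j,j+1,\dots\}$. This gives $\Delta-\sigma_{j-1}\le qT_j$, so

$$\Delta-\sigma_j\le(1-1/q)(\Delta-\sigma_{j-1}).$$

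By induction, $\Delta-\sigma_q\le(1-1/q)^q\Delta\le\Delta/e$. □

**Lemma 2.3.2.** *Under a cardinality constraint, let $0\le t_1\le\dots\le t_L\le1$. There are splits $(t_\ell,z^\ell)$, each maximizing $a'z$ for its value $t_\ell$, that have a nesting with loss $e/(e-1)$ for every $\mu$.*

*Proof.* See Appendix. □

**Theorem 2.3.3.** *If $X$ is defined by cardinality constraints on pairwise disjoint subsets of $N$, then $\gamma(X)\le e/(e-1)$.*

*Proof.* The polytope $C$ is a product over blocks, where unconstrained items form a block with a vacuous constraint. For fixed times, splits, nestings and schedules can all be chosen block by block. So Lemmas 2.3.1 and 2.3.2 hold for $X$, and Proposition 2.1.4 applies. □

## 3 Worst-Case Instances

All our instances use widely separated weights. Given disjoint classes $N_1,\dots,N_m\subseteq N$, let $A_j=N_1\cup\dots\cup N_j$. For a distribution $D$, write $p_j(D)=\Pr_D(S\cap A_j\ne\emptyset)$.

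### 3.1 One cardinality constraint

**Lemma 3.1.1.** *Let $X$ have rank $k$, and let $x\in C$ and $\tau_1,\dots,\tau_m>0$. Suppose that for each $j$ some $D_j\in\mathcal D(x)$ has $p_j(D_j)\le\tau_j$. Then*

$$\gamma(X)\ge\min_{D\in\mathcal D(x)}\max_j\,p_j(D)/\tau_j.$$

*Proof.* Give weight $\varepsilon^j$ to the items of $N_j$ and weight $\varepsilon^{m+1}$ to all others, where $0<\varepsilon<1$. The function $f_j=\varepsilon^{-j}h_{\varepsilon^j}$ has $f_j(a(S))=1$ if $S$ meets $A_j$, and $f_j(a(S))\le k\varepsilon$ otherwise. Thus $\mathbb E_Df_j\ge p_j(D)$ and $\hat f_j(x)\le\tau_j+k\varepsilon$. Let $\varepsilon\to0$. □

**Theorem 3.1.2.** *Let $k\ge2$, $n=2k-1$ and $X=\{S:|S|\le k\}$. Then $\gamma(X)\ge1/(1-(1-1/k)^k)$. Consequently, the supremum of $\gamma(X)$ over all cardinality constraints is $e/(e-1)$.*

*Proof.* Let $\tau_j=\delta\,(k/(k-1))^{j-1}$ for $j=1,\dots,k$, with $\delta>0$ small. The class $N_1$ has $k$ items, each with $x_i=\delta$. For $j\ge2$, the class $N_j$ is a single item with $x_i=\tau_j$. By induction, $x(A_j)=k\tau_j$.

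The restriction of $x$ to $A_j$ therefore lies in $\tau_jC$. For small $\delta$, the other items can be chosen one at a time within the remaining probability. This gives $D_j$.

Every $S\in X$ meets at least $|S|$ of the sets $A_1,\dots,A_k$. Hence every $D\in\mathcal D(x)$ has $\sum_jp_j(D)\ge x(N)=k\tau_k$. On the other hand, $\sum_j\tau_j=k\tau_k(1-(1-1/k)^k)$. Lemma 3.1.1 gives the bound, and Theorem 2.3.3 gives the last claim. □

### 3.2 Nested cardinality constraints

Choose integers $0=b_0<b_1<\dots<b_m\le k$ with $b_m=b_{m-1}+1$. Take classes $N_1,\dots,N_m$ of $k$ items each, and a set $N_0$ of $k-b_m$ further items. Let $X$ be defined by

$$|S\cap(N_0\cup N_j\cup N_{j+1}\cup\dots\cup N_m)|\le k-b_{j-1},\qquad j=1,\dots,m. \tag{8}$$

These $m$ nested constraints define a laminar matroid of rank $k$.

**Proposition 3.2.1.** *For the family (8),*

$$\gamma(X)\ge\frac{b_m}{1+\frac1k\sum_{j<m}(b_j-b_{j-1})\,b_j}.$$

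*Proof.* Let $\delta=1/(k+1)$ and $\beta_j=b_j-b_{j-1}$. Put $x_i=1-\delta$ on $N_0$. Let $x$ be constant on each class, with $x(N_j)=\beta_j\delta$ for $j<m$ and $x(N_m)=(k-b_{m-1})\delta$. Thus $x(A_m)=k\delta=1-\delta$. Set $\tau_j=b_j\delta/k$ for $j<m$ and $\tau_m=\delta$. In what follows, items are drawn uniformly within their class.

The distribution $D_m$ chooses $N_0$ with probability $1-\delta$. Otherwise it takes $\beta_j$ items from each $N_j$ with $j<m$, and $k-b_{m-1}$ items from $N_m$. These sets satisfy (8), and the mean is $x$.

For $j<m$, the distribution $D_j$ has three parts.

- With probability $\tau_j$ it chooses a $k$-subset of $A_j$. It takes $\beta_i$ items from each $N_i$ with $i\le j$, and assigns each of the other $k-b_j$ places to class $i$ with probability $\beta_i/b_j$. The set satisfies (8). It has $k\beta_i/b_j$ items of $N_i$ on average, so this part supplies all of $x$ on $A_j$.
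- With probability $1-\delta$ it chooses $N_0$ together with at most one item of $A_m\setminus A_j$. Such sets have size at most $k-b_{m-1}$, so they are feasible. Since $x(A_m)=1-\delta$, this part can supply the rest of $x$.
- With probability $\delta-\tau_j$ it chooses the empty set.

Now let $S\in X$. If $N_j$ is the first class that $S$ meets, then $|S|\le k-b_{j-1}$. If $S$ meets no class, then $|S|\le k-b_m$. In both cases

$$|S|\le k-b_m+\sum_{j=1}^m\beta_j\,\mathbf 1[S\cap A_j\ne\emptyset].$$

Taking expectations gives $\sum_j\beta_jp_j(D)\ge b_m\delta$ for every $D\in\mathcal D(x)$. Since $\sum_j\beta_j\tau_j=\delta(1+\frac1k\sum_{j<m}\beta_jb_j)$, Lemma 3.1.1 applies. □

**Theorem 3.2.2.** *The supremum of $\gamma(X)$ over matroids of rank $k$ lies between $\kappa_k$ and $\max\{e,\kappa_k\}$. For $k\ge12$ it equals $\kappa_k$ and is attained by nested cardinality constraints. For every $k\ge2$, two nested cardinality constraints of rank $k$ can have $\gamma(X)>\sqrt k/2$.*

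*Proof.* With $b_j=j$, Proposition 3.2.1 gives $2km/(2k+m(m-1))$ for every $m\le k$. The upper bound is Theorem 2.2.3. The sequence $\kappa_k$ is nondecreasing, and $m=5$ gives $\kappa_{12}\ge30/11>e$.

For the last claim take $m=2$ and $b_1=\lfloor\sqrt k\rfloor$. The bound becomes $(b_1+1)/(1+b_1^2/k)>\sqrt k/2$. □

The last instance uses only the two costs $f_1,f_2$ of Lemma 3.1.1. For small $\varepsilon$, the envelope of $\beta_1f_1+\beta_2f_2$ exceeds the sum of the two envelopes by a factor of more than $\sqrt k/2$.

### 3.3 General constraints

**Theorem 3.3.1.** *Every $X$ of rank $k$ has $\gamma(X)\le k$. For $k\ge3$, the supremum over all such $X$ is $k$.*

*Proof.* For $f\in\mathcal F$ and $S\in X$ we have $f(a(S))\le\sum_{i\in S}f(a_i)\le kf(a(S))$. The expectation of the middle term depends only on $x$, so every $D\in\mathcal D(x)$ satisfies (2) with $\gamma=k$.

For the lower bound, fix integers $m,K\ge2$ and let $Q=kK^m$. We assign each item an auxiliary *size*. There are three *fillers* of each size $q/Q$, for $q=1,\dots,Q-1$. Let $\mathcal T$ be the family of pairs and triples of fillers with total size one.

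The members of $\mathcal T$ span the space of filler coordinates. Indeed, let $y$ be orthogonal to all of them. The pairs show that $y$ has a common value $y_q$ on the fillers of size $q/Q$, with $y_q+y_{Q-q}=0$. The triples then give $y_{q+1}=y_q+y_1$. Hence $Qy_1=y_1+y_{Q-1}=0$, and $y=0$.

For $j=1,\dots,m$, the class $N_j$ has $k$ items, each of size $(1-K^{-j})/k$. For each such item $i$, fix a filler $\bar\imath$ of complementary size. Let $X$ consist of all subsets of the classes $N_j$, of the pairs $\{i,\bar\imath\}$, and of the members of $\mathcal T$. It has rank $k$, and every feasible set has total size at most one.

Let $\delta>0$ be small and put $\delta_j=\delta K^j$. Define $x$ as the mean of the following distribution. Each pair $\{i,\bar\imath\}$ with $i\in N_j$ has probability $\delta_j$, the empty set has probability $\delta$, and the remaining probability is spread evenly over $\mathcal T$. The expected size is $1-\delta$.

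To obtain $D_j$, remove the empty set and the pairs of class $j$, and give $N_j$ probability $\delta_j$. The fillers released from these pairs form a linear combination of members of $\mathcal T$ with coefficients $O(\delta)$. Add this combination to the probabilities on $\mathcal T$, which stay positive for small $\delta$. Its coefficients sum to the released size, $k\delta_j-\delta_j+\delta$, so the total probability is still one. Then

$$p_j(D_j)=\delta_j+k\sum_{i<j}\delta_i\le\delta_j\Big(1+\frac k{K-1}\Big)=:\tau_j.$$

Now take any $D\in\mathcal D(x)$, and let $\varphi_j=\Pr(|S\cap N_j|\ge2)$. On this event $S\subseteq N_j$, so its size is at most $1-K^{-j}$. Since the expected size is $1-\delta$, we get $\sum_j\varphi_j/\delta_j\le1$. Thus $\varphi_j\le\delta_j/m$ for some $j$. For this $j$,

$$k\delta_j=\mathbb E|S\cap N_j|\le p_j(D)+(k-1)\delta_j/m.$$

Lemma 3.1.1 gives $\gamma(X)\ge\big(k-\frac{k-1}m\big)\big/\big(1+\frac k{K-1}\big)$. Let $m,K\to\infty$. □

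## Appendix: Proof of Lemma 2.3.2

*Proof.* Order the items so that $a_1\ge\dots\ge a_n$. Let $\mathbf 1$ be the vector of ones, and put $l(t)=(x-(1-t)\mathbf 1)^+$. The pair $(t,z)$ is a split exactly when

$$l(t)\le z\le x\wedge t\mathbf 1,\qquad z(N)\le kt,\qquad x(N)-z(N)\le k(1-t).$$

Note that $l(t)\le tx\le x\wedge t\mathbf 1$. Start from $l(t)$ and raise the coordinates in order to their upper bounds, stopping if $z(N)$ reaches $kt$. The result maximizes $a'z$ subject to the first two conditions. It has $z(N)\ge t\,x(N)$, so it also satisfies the third.

Use these greedy splits for $t_1,\dots,t_L$. In the notation of Section 2.1 they have the form

$$z(v)=l(t(v))\vee\big(c(v)\wedge t(v)\mathbf 1\big),\qquad c(v)=(x_1,\dots,x_{j-1},\zeta,0,\dots,0),$$

where $j$ and $\zeta\in[0,x_j]$ depend on $v$. The finitely many vectors $c(v)$ are totally ordered.

Let $\lambda=e/(e-1)$, and let $\omega$ be uniform on $[1/e,1]$. Its density is $\lambda$, so

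$$\mathbb E[1/\omega]=\lambda,\qquad\Pr(\omega>s)\le\lambda(1-s)\quad(0\le s\le1). \tag{9}$$

For $v\in(0,1]$ define

$$g(v)=l(t(v))\vee\Big(\max_{s\in[\omega v,\,v]}c(s)\ \wedge\ t(\omega v)\mathbf 1\Big),\qquad\tilde z(v)=\bigwedge_{v'\in[v,1]}g(v').$$

The function $\tilde z$ is nondecreasing. We first show that $\tilde z(v)\in Z(t(v))$. By the total order, the maximum in $g(v)$ is attained at a single point $s\in[\omega v,v]$. Hence the vector in the large parentheses is at most $z(s)$, which lies in $Z(t(s))\subseteq Z(t(v))$. That vector is therefore at most $\bar z$ for some split $(t(v),\bar z)$. Every such $\bar z$ is also at least $l(t(v))$. Thus $\tilde z(v)\le g(v)\le\bar z$.

It remains to prove (4). Fix an item $i$ and a level $y\in(0,x_i]$, and let

$$B=\{v\in(0,1]:z_i(v)<y\}.$$

The set $\{v:t(v)<y\}$ is an interval $(0,b]$, possibly empty, and it is contained in $B$. Write the rest of $B$ as a union of maximal intervals $(p_1,q_1],\dots,(p_M,q_M]$ inside $(b,1]$.

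Suppose that $g_i(v')<y$ and $\omega v'>b$, so that $t(\omega v')\ge y$. Then $l_i(t(v'))<y$, and $c_i(s)<y$ for all $s\in[\omega v',v']$. Since $l$ is nondecreasing, the whole window $[\omega v',v']$ lies in $B\cap(b,1]$. It therefore lies in one interval $(p_j,q_j]$, which forces $v'\le q_j$ and $\omega>p_j/q_j$.

Now if $\tilde z_i(v)<y$, then $g_i(v')<y$ for some $v'\ge v$. So either $v\le b/\omega$, or $v\le q_j$ for some $j$ with $\omega>p_j/q_j$. Writing $|\cdot|$ for length and using (9),

$$\mathbb E\,\big|\{v:\tilde z_i(v)<y\}\big|\le b\,\mathbb E[1/\omega]+\sum_jq_j\Pr(\omega>p_j/q_j)\le\lambda\Big(b+\sum_j(q_j-p_j)\Big)=\lambda|B|.$$

Integrating over $y\in(0,x_i]$ gives coordinate $i$ of (4). □
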